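# Telling Episodic Coordination from Burstiness: Quadratic, Quartic and Sextic Observation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a birth-time gated Hawkes network must be observed before its coordination can be told from burstiness, meaning non-interacting actors with arbitrary hidden rates. We take exponential kernels with a common decay rate $\beta$, a hidden two-state Markov gate, and couplings of order $\alpha\to0$, with all other parameters fixed. The quadratic law of Anonymous (2026), derived for constant baselines, survives exactly when the mean excitation flux matrix fails to be symmetric positive semidefinite. For an exchangeable group there is a phase transition in an explicit switching parameter $\gamma$: the optimal time is $\Theta(\alpha^{-4})$ if $\gamma>2\beta$ and $\Theta(\alpha^{-6})$ if $\gamma<2\beta$. Without routine excitation, $\gamma^2=\eta_{\rm off}(\eta_{\rm on}+\eta_{\rm off})$, so long episodes are the harder ones. No network in the model needs more than order $\alpha^{-6}$. Revealing the gate restores the exponent two, but an exchangeable group still needs order $\alpha^{-2}$ completed episodes, however many events they contain.

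## 1 Introduction

A group of neurons, accounts or assets may produce a burst of events because its members excite one another, or because something unobserved raises all their rates. Only the first is coordination. A recovery guarantee for real event streams has to separate the two.

Anonymous (2026) models episodic coordination by a Hawkes process in which events born during hidden active episodes carry extra excitation. Theorem 3 there recovers the participants once the active time is of order $1/(\alpha_{\min}^2\bar\mu)$, up to dimension factors. Here $\alpha_{\min}$ is the weakest coupling and $\bar\mu$ is the active event rate. The theorem is conditional on posterior accuracy and local curvature. That paper names burstiness as a confounder and runs its estimator on bursty backgrounds, but its theory has constant baselines.

We determine how far such a guarantee can extend when burstiness is admitted as a rival explanation. For weak couplings with a common exponential kernel, we prove the following.

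1. The time $\alpha^{-2}$ suffices if and only if the mean flux matrix is not symmetric positive semidefinite (Theorem 1).
2. For exchangeable groups, the optimal exponent is four on one side of an explicit threshold in the switching rates and six on the other. Six is the worst case over all networks (Theorem 1).
3. For exchangeable groups, even exact regime labels do not allow events to substitute for completed episodes (Theorem 2).
4. The same lower bounds apply to deciding which of two groups is coordinating (Corollary 1).

## 2 Related Work

Separating true from apparent contagion is a classical problem (Feller, 1943). Hawkes (1971) found a self-exciting process and a Cox process with the same second-order structure. Jung & Lee (2026) give multivariate examples and obtain generic local identification from third cumulants. Closest to this paper is *When is a Hawkes process a Cox process?* (2026), which gives an exact Cox representation for exponential decay and studies tests. That representation makes permanent exponential self-excitation indistinguishable from burstiness. We show that switching breaks the equivalence, and we find the order at which it breaks. Lemma 5 is a time-varying version of the representation, included as a tool.

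Mossel & Sridhar (2026) recover dependency graphs under time-varying baselines from pair and triple statistics. They assume log-Lipschitz baselines and a gap between self- and cross-excitation. Our quadratic test uses the same lead–lag asymmetry as their pair statistic, but our null has no smoothness and our hardest examples have no such gap. Sornette (2026) separates a supercritical episode from an exogenous surge by likelihood comparison, assessed in simulations. Linkerhägner et al. (2026) find the optimal dependence of recovery time on network size. We know of no earlier matching bounds for testing a hidden-regime Hawkes process against all Cox processes.

Several techniques are borrowed. Positivity tests for Poisson mixtures appear in quantum optics (Agarwal & Tara, 1992; Klyshko, 1996). Moment matching is a standard lower-bound device (Lepski et al., 1999). Poisson–gamma filtering appears in Harvey & Fernandes (1989), and the subordination identity in Lemma 5 is classical (see Pitman & Yor, 1997). Our sawtooth gate is a bounded relative of the volatility processes of Barndorff-Nielsen & Shephard (2001).

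## 3 Switching Point Processes and the Burstiness Null

Fix baselines $\nu_1,\dots,\nu_K>0$ and nonnegative $K\times K$ matrices $A$ (routine) and $B\ne0$ (active). Marks can be absorbed into the actor index. Let $Z$ be a stationary Markov chain on $\{0,1\}$ with rates $\eta_{\rm on},\eta_{\rm off}>0$, and put $\eta=\eta_{\rm on}+\eta_{\rm off}$ and $\pi=\eta_{\rm on}/\eta$. Given $Z$, the process $N$ starts empty and has intensities

$$\lambda_i(t)=\nu_i+\alpha\sum_j\int_0^{t-}(A_{ji}+Z_sB_{ji})\,\kappa(t-s)\,dN_j(s),\qquad \kappa(t)=\beta e^{-\beta t}.\tag{1}$$

Write $P_\alpha$ for the law of $N$ on $[0,T]$.

**The null.** Let $\mathcal C$ be the class of Cox laws: given arbitrary random integrable intensity functions, the $K$ streams are independent Poisson processes. The risk of the best test, and the optimal observation time, are

$$R(\alpha,T)=\inf_\psi\Big\{P_\alpha(\psi=0)+\sup_{Q\in\mathcal C}Q(\psi=1)\Big\},\qquad T^*(\alpha)=\inf\{T:R(\alpha,T)\le\tfrac13\}.$$

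Define $R_{\rm obs}$ and $T^*_{\rm obs}$ in the same way when $Z$ is also observed. Under that null, $Z$ keeps its law and $N$ is Cox given $Z$.

**Network classes.** The *mean flux matrix* is $M_{ji}=\nu_j(A_{ji}+\pi B_{ji})$. Call the network *balanced* if $M$ is symmetric positive semidefinite. Put

$$\sigma=\sum_{j,i}\nu_jB_{ji},\qquad a=\frac1\sigma\sum_{j,i}\nu_jA_{ji}.$$

Call the network *exchangeable* if $A=aB$ and, for some set $S$,

$$B_{ji}=\frac{\nu_i}{\nu_S}\mathbf 1\{i,j\in S\},\qquad \nu_S=\sum_{i\in S}\nu_i.$$

Exchangeable networks are balanced. In the parameterization of Anonymous (2026), they have equal sender gates on $S$, receiver gates proportional to baselines, and zero embeddings.

**The switching parameter.** Let $m_1=a+\pi$ and $m_2=m_1^2+\pi(1-\pi)$ be the first two moments of $a+Z_t$. Define

$$\gamma=\eta\sqrt{\pi(1-\pi)/m_2}\in(0,\eta).$$

If $A=0$, then $\gamma^2=\eta\,\eta_{\rm off}$. For rare episodes, $\gamma<2\beta$ then means roughly that the mean episode outlasts half the kernel's memory $1/\beta$.

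## 4 Distinguishability and Recovery

Unspecified constants may depend on the fixed parameters, but not on $\alpha$ or $T$.

**Theorem 1 (Hidden episodes).** *As $\alpha\to0$, every network has $T^*(\alpha)=O(\alpha^{-6})$, and every balanced network has $T^*(\alpha)=\Omega(\alpha^{-4})$. Moreover:*

*(a) if the network is not balanced, then $T^*(\alpha)=\Theta(\alpha^{-2})$;*

*(b) if it is balanced and $\gamma>2\beta$, then $T^*(\alpha)=\Theta(\alpha^{-4})$;*

*(c) if it is exchangeable and $\gamma<2\beta$, then $T^*(\alpha)=\Theta(\alpha^{-6})$.*

*The lower bounds hold even if the null intensities are confined to $[\nu_i/2,3\nu_i/2]$.*

See Appendices A.1–A.5 for the proof. The case $A=0$ is included, so the difficulty does not come from confusing routine with active excitation.

**Theorem 2 (Observed episodes).** *Every network has $T^*_{\rm obs}(\alpha)=\Theta(\alpha^{-2})$ as $\alpha\to0$. If the network is exchangeable and $\alpha(1+a)\le1/3$, then for all baselines, decay rates and horizons,*

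$$R_{\rm obs}(\alpha,T)\ge1-\alpha\sqrt{\pi\eta_{\rm off}T}.$$

See Appendix A.6. The quantity $\pi\eta_{\rm off}T$ is the expected number of completed episodes. Raising the baselines makes the number of active-born events arbitrarily large and leaves the bound unchanged.

**Corollary 1 (Which group coordinates).** *Take two disjoint copies of an exchangeable group, independent given $Z$. One follows (1), and the other is an arbitrary Cox process given $Z$. With $Z$ hidden, identifying the coordinated group with summed error at most $1/3$ takes time $\Theta(\alpha^{-4})$ if $\gamma>2\beta$ and $\Theta(\alpha^{-6})$ if $\gamma<2\beta$. With $Z$ observed and $\alpha(1+a)\le1/3$, the worst-case summed error is at least $1-2\alpha\sqrt{\pi\eta_{\rm off}T}$.*

**Remark 1 (Scope).** These results do not contradict Theorem 3 of Anonymous (2026). They show that, without further hypotheses, neither its dependence on $\alpha_{\min}$ nor its dependence on $\bar\mu$ extends to fluctuating baselines.

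## 5 Tests

Cut time into unit windows. For bounded functions $f^1,\dots,f^n$ of an actor and a time in the window, let $S(f^1,\dots,f^n)$ be zero unless the window contains exactly $n$ events $x_1,\dots,x_n$. In that case set

$$S(f^1,\dots,f^n)=\sum_{\text{permutations }\varsigma}\ \prod_{k=1}^n f^k(x_{\varsigma(k)}).$$

Write $S_n(f)$ when all $n$ functions equal $f$. These statistics are bounded. For independent Poisson streams, with $\lambda(f)=\sum_i\int f_i\lambda_i$,

$$\mathbb ES(f^1,\dots,f^n)=e^{-\lambda(1)}\prod_k\lambda(f^k).$$

Therefore, for any constant $\tau$, each of

$$U_1=S_2(f),\qquad U_2=S(f,f,\tilde f,\tilde f),\qquad U_3=S_6(f)-2\tau\alpha S_4(f)+\tau^2\alpha^2S_2(f)\tag{2}$$

has nonnegative mean under every Poisson law. For $U_3$, the mean is $e^{-\lambda(1)}\lambda(f)^2(\lambda(f)^2-\tau\alpha)^2$. Our tests reject when the average over windows is sufficiently negative.

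Under (1), these statistics behave like Gaussian moments with the random "covariance"

$$V(f,\tilde f)=\sum_{j,i}\nu_j\iint_{s<t}(A_{ji}+Z_sB_{ji})\kappa(t-s)\big[f_j(s)\tilde f_i(t)+\tilde f_j(s)f_i(t)\big]\,ds\,dt.$$

**Lemma 1 (Pairing formula).** *Suppose every $f^k_i$ integrates to zero over the window. Under (1), given $Z$ and the events before the window, the mean of $S(f^1,\dots,f^{2p})$ is*

$$e^{-\sum_i\nu_i}\,\alpha^p\sum_{\text{pairings}}\ \prod_{\{k,l\}}V(f^k,f^l)+O(\alpha^{p+1}).$$

*The remainder is bounded in $L^2$, uniformly over windows.*

Unlike a variance, $V(f,f)$ can be negative when an episode ends. If $Z$ is hidden, this is masked by positive contributions from episode onsets. A fourth moment exposes it when $\gamma>2\beta$, and a sixth moment always does.

## 6 Backgrounds That Imitate Coordination

The lower bounds first replace the gate and then simulate the resulting process without interaction. In Lemmas 2–4, $\alpha$ is sufficiently small.

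A *gate with rate $\eta$* is a bounded, nonnegative, stationary Markov process $G$ whose generator satisfies, for some $\eta'>0$,

$$\mathcal AG=-\eta(G-\mathbb EG),\qquad \mathcal AG^2=-\eta'(G^2-\mathbb EG^2).$$

Both $Z$ and $a+Z$ are gates. Let $P^G$ be the law of $N$ when $G$ replaces $Z$ in (1).

**Lemma 2 (Gate replacement).** *(i) For the constant gate $\mathbb EG$, we have $\mathrm{KL}(P^G\|P^{\mathbb EG})\le C\alpha^4T$. (ii) If $G$ and $\widetilde G$ have the same rate and the same first two moments, then $\mathrm{KL}(P^G\|P^{\widetilde G})\le C\alpha^6T$.*

**Lemma 3 (Gaussian background).** *For a balanced network, some Cox law $Q$ with intensities in $[\nu_i/2,3\nu_i/2]$ satisfies $\mathrm{KL}(Q\|P^{\pi})\le C\alpha^4T$.*

The *sawtooth* $W$ decays by $\dot W=-\gamma W$ and resets to $w=m_1\eta/r$ at the times of a Poisson process of rate $r=\eta-\gamma$. In stationarity,

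$$\mathbb EW=\frac{wr}{r+\gamma}=m_1,\qquad \mathbb EW^2=\frac{w^2r}{r+2\gamma}=\frac{m_1^2\eta^2}{\eta^2-\gamma^2}=m_2.$$

It is a gate with rate $\eta$ and $\eta'=r+2\gamma$. Thus it matches $a+Z$ in the sense of Lemma 2(ii), although it never jumps downward.

**Lemma 4 (Sawtooth background).** *Take one actor with baseline $\nu$, routine coupling $0$ and active coupling $1$, gated by this sawtooth. If $\gamma<2\beta$, some Cox law $Q$ with intensity in $[\nu/2,3\nu/2]$ satisfies $\mathrm{KL}(Q\|P^W)\le C\alpha^6T$.*

**Lemma 5 (Gamma background).** *Let $\theta\ge0$ and $b$ be bounded deterministic functions on $[0,T]$, with $\inf b>0$. Suppose $e^{\beta t}\theta(t)$ and $e^{\beta t}b(t)$ are nondecreasing. Then the process with intensity $b(t)+\int_0^{t-}e^{-\beta(t-s)}\theta(s)\,dN_s$ is a total variation limit of Cox processes.*

## 7 Conclusion

For a weakly coupled exchangeable group, the evidence that distinguishes interaction from a common drive comes from the endings of episodes. When the endings are observed, a quadratic observation time suffices. When they are hidden, the time is quartic for $\gamma>2\beta$ and sextic for $\gamma<2\beta$, and no test improves on these orders.

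## 8 Limitations

Two cases are bounded only between $\alpha^{-4}$ and $\alpha^{-6}$: balanced networks at $\gamma=2\beta$, and balanced non-exchangeable networks with $\gamma<2\beta$. Routine and active couplings share one decay rate and are both $O(\alpha)$. We do not track dependence on $K$. The tests are valid under every Cox null, but they are tuned to a specified alternative with constant baselines, so they are not general support estimators. The lower bounds carry over to any larger model.

## A Proofs

We use three standard facts.

First, $R\ge1-\mathrm{TV}(P_\alpha,Q)$ for every $Q\in\mathcal C$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Second, suppose $P$ and $P'$ have intensities $\lambda$ and $\lambda'$ in the observed filtration, with $\lambda'$ bounded away from zero. The likelihood formula (Brémaud, 1981, Ch. VI) and $\log x\le x-1$ give

$$\mathrm{KL}(P\|P')\le\mathbb E_P\sum_i\int_0^T\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\,dt.\tag{3}$$

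Third, for small $\alpha$ and a bounded gate, $N$ is dominated by a fixed subcritical Hawkes process. Write $\bar N=\sum_jN_j$. For each $\varepsilon>0$, every moment of

$$\Xi_t^\varepsilon=1+\int_{[0,t]}e^{-\varepsilon(t-s)}\,d\bar N_s$$

is therefore bounded uniformly in $t$ and $\alpha$.

### A.1 Lemma 1 and the upper bounds

**Step 1. The pairing formula.** The conditional mean is the integral of $\prod_kf^k_{i_k}(t_k)$ against the density of having exactly the events $(i_k,t_k)$, summed over actors. That density is

$$e^{-\sum_i\nu_i-\alpha r_0}\prod_ke^{-\alpha r_1(i_k,t_k)}\Big(\nu_{i_k}+\alpha y_{i_k}(t_k)+\alpha\sum_{l:\,t_l<t_k}(A+Z_{t_l}B)_{i_li_k}\kappa(t_k-t_l)\Big).$$

Here $r_0,y_i\ge0$ come from earlier events and are at most $C\Xi^\beta$, evaluated at the start of the window. The function $r_1\in[0,C]$ is the integrated excitation of one event within the window.

Write $e^{-\alpha r_1}=1+(e^{-\alpha r_1}-1)$ and expand. Each nonconstant factor has order $\alpha$ and involves at most two time variables. A term that omits a time variable integrates to zero. Every surviving term therefore has order at least $\alpha^p$, with equality only for perfect pairings. In a pairing, the earlier event of each pair contributes its baseline and the later one contributes the kernel. This gives the product of $V$'s. The remaining terms are bounded by $C\alpha^{p+1}(\Xi^\beta)^C$, which proves Lemma 1.

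**Step 2. Test functions.** Let $g_i$ be smooth, compactly supported in $(0,1)$, and of integral zero. Put $f_i=\beta g_i-\dot g_i$. Then $\int f_i=0$ and $\int_s^\infty\kappa(t-s)f_i(t)\,dt=\beta g_i(s)$. Hence

$$\mathbb EV(f,f)=2\beta\sum_{j,i}M_{ji}\int(\beta g_j-\dot g_j)g_i.\tag{4}$$

If all $g_i$ equal one function $g$, then with $G=a+Z$,

$$\frac{V(f,f)}{\sigma\beta}=\int G\Big(2\beta g^2-\frac{d}{dt}g^2\Big)dt=\int g^2\,dZ+2\beta\int g^2G\,dt.\tag{5}$$

**Step 3. Unbalanced networks ($p=1$).** If $M$ is symmetric and $x^\top Mx<0$, take $g_i=x_ig$. Then (4) equals $2\beta^2x^\top Mx\int g^2<0$.

If $M_{ji}\ne M_{ij}$, take $g_j(t)=g(t/h)$, $g_i(t)=\pm\dot g(t/h)$, and all other coordinates zero. Then (4) equals

$$\mp2\beta(M_{ji}-M_{ij})\int\dot g^2+O(h),$$

which is negative for the appropriate sign and small $h$. In both cases the leading coefficient of $U_1$ has negative mean.

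**Step 4. The case $\gamma>2\beta$ ($p=2$).** Take $g$ supported in $(0,h)$ and $\tilde g$ supported in $(h,2h)$, common to all actors, with $\int g^2=\int\tilde g^2=1$. Disjointness gives $V(f,\tilde f)=0$. The pairing sum for $U_2$ is thus $V(f,f)V(\tilde f,\tilde f)$.

For $s<t$, we have $\mathbb EG_sG_t=m_1^2+\pi(1-\pi)e^{-\eta(t-s)}$. Integrating (5) by parts gives

$$\frac{\mathbb E[V(f,f)V(\tilde f,\tilde f)]}{(\sigma\beta)^2}=4\beta^2m_1^2+\pi(1-\pi)(4\beta^2-\eta^2)\iint g(s)^2\tilde g(t)^2e^{-\eta(t-s)}\,ds\,dt.$$

As $h\to0$, this tends to $m_2(4\beta^2-\gamma^2)<0$.

**Step 5. Every network ($p=3$).** Use $g_h(t)=g(t/h)$ in (5), with $g\neq0$, and write $V=V(f,f)$. Upward and downward switches have the same stationary rate $\pi\eta_{\rm off}$. The number of switches in $(0,h)$ is dominated by a Poisson variable of mean $\eta h$. Hence, for $n=1,2,3$,

$$\mathbb E\Big(\int g_h^2\,dZ\Big)^n=(1+(-1)^n)\,\pi\eta_{\rm off}\,h\int g^{2n}+O(h^2).$$

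The last term of (5) is bounded by $Ch$. So, for small $h$ and some $c_1>0$,

$$|\mathbb EV|\le Ch,\qquad \mathbb EV^2\ge c_1h,\qquad |\mathbb EV^3|\le Ch^2.$$

The pairing sums for $U_3$ combine to $15V^3-6\tau V^2+\tau^2V$. Its mean is negative if we fix first $\tau>0$ and then $h$ small enough.

**Step 6. Observed gate ($p=1$).** For small $h$, equation (5) gives $V<0$ whenever $(0,h)$ contains a single switch, which is downward and occurs where $g_h^2$ exceeds half its maximum. This event has positive probability. Use the statistic $\mathbf 1\{V<0\}S_2(f)$. Its mean is nonnegative under the null, and its leading coefficient has negative mean under (1).

**Step 7. Averaging.** In each case we have bounded statistics $U^{(b)}$ on $n=\lfloor T\rfloor$ windows. Under (1), Lemma 1 writes $U^{(b)}$ as the sum of a bounded martingale difference, a term $\alpha^p\psi_b(Z)$, and an $O(\alpha^{p+1})$ remainder in $L^2$.

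The $\psi_b$ are bounded functions of $Z$ on successive windows, with common mean $-\epsilon_0<0$. Exponential mixing gives $\mathrm{Var}(\sum_b\psi_b)\le Cn$. Therefore

$$\Big\|\sum_bU^{(b)}+n\epsilon_0\alpha^p\Big\|_2\le C\sqrt n+Cn\alpha^{p+1}.$$

Reject when $\sum_bU^{(b)}<-n\epsilon_0\alpha^p/2$. Under the null, given the intensities (and $Z$, if observed), the summands are independent and bounded, with nonnegative means. Chebyshev's inequality bounds the summed error by $C/(n\alpha^{2p})+C\alpha^2$. Thus $T=O(\alpha^{-2p})$ suffices. □

### A.2 Lemma 2: Gate replacement

**Step 1. Filter equations.** Fix a finite configuration of events. Put $X_j(t)=\int_{[0,t]}\kappa(t-s)\,dN_j$ and $Y_j(t)=\int_{[0,t]}\kappa(t-s)G_s\,dN_j$. Let $\langle\cdot\rangle$ and $\mathrm{Cov}$ denote posterior mean and covariance given the events so far. The observed intensity is the left limit of

$$\hat\lambda_i=\nu_i+\alpha\sum_j\big(A_{ji}X_j+B_{ji}\langle Y_j\rangle\big)\ge\nu_i.$$

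For a polynomial $\varphi(G,Y)$, Bayes' formula gives, between events,

$$\frac d{dt}\langle\varphi\rangle=\Big\langle\mathcal A\varphi-\beta\sum_jY_j\partial_{Y_j}\varphi\Big\rangle-\alpha\sum_{j,i}B_{ji}\mathrm{Cov}(\varphi,Y_j).$$

At an event of actor $i$, with $\varphi^+(G,Y)=\varphi(G,Y+\beta Ge_i)$, it gives

$$\langle\varphi\rangle\mapsto\langle\varphi^+\rangle+\frac{\alpha}{\hat\lambda_i}\sum_jB_{ji}\mathrm{Cov}(\varphi^+,Y_j).$$

Call the covariance terms *corrections*. Without them, the system below is closed and triangular.

| $\varphi$ | Drift | Jump is a linear combination of |
|---|---|---|
| $G$ | $-\eta(G-\mathbb EG)$ | no jump |
| $G^2$ | $-\eta'(G^2-\mathbb EG^2)$ | no jump |
| $Y_j$ | $-\beta Y_j$ | $G$ |
| $GY_j$ | $-(\eta+\beta)GY_j+\eta(\mathbb EG)Y_j$ | $G^2$ |
| $Y_jY_l$ | $-2\beta Y_jY_l$ | $GY_j,\ GY_l,\ G^2$ |

**Step 2. Propagation of errors.** Say that $u$ has *order $k$* if $|u_t|\le C\alpha^k(\Xi^\varepsilon_t)^C$ for some $C,\varepsilon>0$ and all configurations. Suppose $u_0=0$ and $u$ decays at a fixed rate $b>0$, with forcing and jumps of order $k$. Then $u$ has order $k$.

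Indeed, $\Xi^\varepsilon_s\le e^{\varepsilon(t-s)}\Xi^\varepsilon_t$ for $s\le t$, and decreasing $\varepsilon$ only increases $\Xi^\varepsilon$. Once $(C+1)\varepsilon\le b$,

$$\int_{[0,t]}e^{-b(t-s)}(\Xi^\varepsilon_s)^C(ds+d\bar N_s)\le C'(\Xi^\varepsilon_t)^{C+1}.$$

**Step 3. First pass.** All corrections have order 1. By Step 2, so do $\langle G\rangle-\mathbb EG$, $\langle G^2\rangle-\mathbb EG^2$, and then $\langle Y_j\rangle-(\mathbb EG)X_j$. Thus $\hat\lambda$ differs from the intensity of $P^{\mathbb EG}$ by order 2. Now (3) proves (i).

**Step 4. Second pass.** Run the filters for $G$ and $\widetilde G$ on the same configuration. By Step 3, their differences in the first three rows have order 1. Step 2 extends this to the fourth row and then the fifth.

The differences of $\mathrm{Cov}(G,Y_j)$, $\mathrm{Cov}(Y_l,Y_j)$ and $1/\hat\lambda_i$ therefore have order 1. So the corrections for $G$ and $Y_j$ differ by order 2. Step 2 gives order 2 for the difference of $\langle G\rangle$, and then for that of $\langle Y_j\rangle$. The observed intensities differ by order 3, and (3) proves (ii). □

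### A.3 Lemma 3: Gaussian background

Since $M$ is symmetric positive semidefinite, there is a centered Ornstein–Uhlenbeck process with $\mathbb E\xi_i(t)\xi_j(s)=\alpha M_{ji}\kappa(|t-s|)$. Put

$$\zeta_i(t)=\xi_i(t)+\alpha\sum_jM_{ji}\int_0^t\kappa(s)\,ds.$$

Choose a smooth compactly supported $\chi$, equal to the identity near zero, with $|\chi|\le\min_i\nu_i/2$. Let $Q$ be the Cox law with intensities $\nu_i+\chi(\zeta_i)$.

Let $\langle\cdot\rangle$ be the $Q$-posterior mean given events before $t$, and put $b_j=\chi'/(\nu_j+\chi)$. Gaussian integration by parts in Bayes' formula gives, for $u\le t$,

$$\langle\xi_i(u)\rangle=\alpha\sum_jM_{ji}\int_0^{t-}\kappa(|u-s|)\Big\{\langle b_j(\zeta_j(s))\rangle\,dN_j(s)-\langle\chi'(\zeta_j(s))\rangle\,ds\Big\}.\tag{6}$$

In particular, $|\langle\zeta_i(u)\rangle|\le C\alpha\big(1+\int_0^t\kappa(|u-s|)\,d\bar N_s\big)$.

Take $u=t$ in (6), and substitute $b_j(x)=\nu_j^{-1}-\nu_j^{-2}x+O(x^2)$ and $\chi'(x)=1+O(x^2)$. The linear term contributes $O(\alpha^2)$ in $L^2$, by the preceding bound and the boundedness of the intensities. The quadratic terms are at most

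$$C\alpha\Big\langle\int_0^{t-}\kappa(t-s)|\zeta(s)|^2(d\bar N_s+ds)\Big\rangle.$$

This is also $O(\alpha^2)$ in $L^2$, by conditional Jensen. Finally, $\chi(x)=x+O(x^4)$. The observed intensity is therefore

$$\nu_i+\alpha\sum_j\frac{M_{ji}}{\nu_j}X_j(t-)+O(\alpha^2)$$

in $L^2(Q)$, uniformly in $t$. Its main part is the intensity of $P^\pi$. Apply (3). □

### A.4 Lemma 4: Sawtooth background

We build an exogenous intensity whose posterior moments are close to those of a gamma law with mean equal to the Hawkes intensity. Write $O_*(\alpha^k)$ for a quantity whose $L^p$ norm is at most $C_p\alpha^k$ for every finite $p$, uniformly in time.

**Step 1. Construction.** Put $\theta_t=\alpha\beta W_t$ and $q=\beta-\gamma$. Since $q\nu+\beta\nu=(2\beta-\gamma)\nu>0$, we can fix $\delta\in(0,\nu/2]$ such that $qx+\beta\nu$ is positive on $[\nu-\delta,\nu+\delta]$. This is the only use of $\gamma<2\beta$.

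Let $\bar L$ denote $L$ clipped to that interval, and put $d=q\bar L+\beta\nu$. Given $W$, define

$$dL_t=\big(\beta\nu-(\beta-\theta_t)L_t\big)\,dt+dJ_t,$$

where the martingale $J$ has two kinds of increments.

- Between resets, it has compensated jumps of size $y=\theta(d+\beta\nu)/d$ at rate $\theta d/y^2$.
- At a reset from $\theta_-$ to $\theta_+$, it increases by $y(\Pi-\mathbb E\Pi)$. Here $y=2\theta_+-\theta_-$, and $\Pi$ is conditionally Poisson with mean $(\theta_+-\theta_-)\bar L/y^2$.

All coefficients use the value of $L$ just before the jump. Treat time zero as a reset from $\theta_-=0$ and $L=\nu$. Given $W$, the jump rates are bounded on $[0,T]$ and the drift is Lipschitz, so $L$ is well defined.

Let $N$ be Cox with intensity $\bar L$, and let $Q$ be its law. Define

$$H_t=\nu+\int_{[0,t]}e^{-\beta(t-s)}\theta_s\,dN_s.$$

Then $H_{t-}$ is the intensity that the Hawkes model with gate $W$ assigns to the same events.

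**Step 2. Moment bounds.** For small $\alpha$ we have $\theta\le\beta/2$, and

$$L_t-\nu=\int_{[0,t]}e^{-\int_s^t(\beta-\theta)}(\theta_s\nu\,ds+dJ_s).$$

The step sizes $y$, the variance rate and the reset variances are all $O(\alpha)$. Conditionally on $W$, the exponential supermartingale bound gives

$$\mathbb E\big[e^{\pm(L_t-\nu)/\sqrt\alpha}\mid W\big]\le\exp\Big(C+C\sum_{\text{resets }s\le t}e^{-\beta(t-s)}\Big).$$

The right side has bounded mean by Campbell's formula. Thus $L-\nu=O_*(\alpha^{1/2})$, and $L-\bar L=O_*(\alpha^k)$ for every $k$. Also $H-\nu=O_*(\alpha)$, since $\bar L$ is bounded. Below we interchange $L$ and $\bar L$ at cost $O_*(\alpha^3)$.

**Step 3. A generating function.** Define formal power series in $z$ by

$$\ell(z)=\theta^{-1}\log(1-\theta z),\qquad F(z)=e^{zL+H\ell(z)}=\sum_{n\ge0}\Phi_nz^n.$$

All identities are read coefficientwise through degree six. The exponent equals $z(L-H)-H\sum_{n\ge2}\theta^{n-1}z^n/n$. Hence

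$$\Phi_1=L-H,\qquad \Phi_n=O_*(\alpha^{n/2}),\qquad \partial_zF=\Big(L-\frac H{1-\theta z}\Big)F.$$

An event increases $H$ by $\theta$ and changes $F$ to $F^+=(1-\theta z)F$. Therefore

$$LF^+=(1-\theta z)\partial_zF+HF.\tag{7}$$

Let $\mathcal L$ be the generator of $(L,H,\theta)$ between resets. The events contribute $-\theta\bar Lz$ to $\mathcal LF/F$, which cancels the term $\theta Lz$ from the drift of $L$. The decay of $H$ and $\theta$ contributes $(\beta\nu-qH)\ell+\gamma Hz/(1-\theta z)$. The jumps of $J$ contribute $\theta d\,z^2/2+\theta^2(d+\beta\nu)z^3/6+O_*(\alpha^3)$. Collecting terms,

$$\frac{\mathcal LF}F=\beta\nu\Big(z+\frac{\theta z^2}2+\frac{\theta^2z^3}3+\ell\Big)+L\Big(-\beta z+\frac{q\theta z^2}2+\frac{q\theta^2z^3}6\Big)-H\Big(q\ell-\frac{\gamma z}{1-\theta z}\Big)+O_*(\alpha^3).$$

Put $\mathcal R(z)=q(1-\theta z)\ell(z)-\gamma z$. The three brackets are, respectively, $O(\alpha^3)$, $\mathcal R+O(\alpha^3)$, and $\mathcal R/(1-\theta z)$. Consequently,

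$$\mathcal LF=\mathcal R\,\partial_zF+O_*(\alpha^3).\tag{8}$$

The linear term of $\mathcal R$ is $-\beta z$, and its higher coefficients are $O(\alpha)$.

At a reset, put

$$u(z)=\frac{1-(1-\theta_+z)^{\theta_-/\theta_+}}{\theta_-}=z+(\theta_+-\theta_-)\Big(\frac{z^2}2+\frac{(2\theta_+-\theta_-)z^3}6\Big)+O(\alpha^3),$$

interpreted as a limit when $\theta_-=0$. Then $\ell_-(u(z))=\ell_+(z)$. The Poisson increment was chosen to match the displayed coefficients. Averaging over it gives

$$\mathbb E[F_{\rm after}(z)\mid\text{state before}]=F_{\rm before}(u(z))+O_*(\alpha^3).\tag{9}$$

**Step 4. Filtering.** Let $\mathcal F_t$ be generated by $W$ and $N$ up to time $t$. Put $\phi_n=\mathbb E[\Phi_n\mid\mathcal F_t]$ and $\hat\lambda=\mathbb E[\bar L\mid\mathcal F_t]\ge\nu/2$. Resets have constant rate, so they carry no information about $L$.

Between resets, the innovations equation for point-process observations (Brémaud, 1981, Ch. IV) reads

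$$d\phi_n=\mathbb E[\mathcal L\Phi_n\mid\mathcal F_t]\,dt+\frac{\Gamma_n}{\hat\lambda}(dN-\hat\lambda\,dt),\qquad \Gamma_n=\mathbb E[\bar L\Phi_n^+\mid\mathcal F_t]-\hat\lambda\phi_n,$$

with left limits in the stochastic integrand. Since $\hat\lambda=H+\phi_1+O_*(\alpha^3)$, equation (7) gives

$$\Gamma_n=(n+1)\phi_{n+1}-(n\theta+\phi_1)\phi_n+O_*(\alpha^3).$$

By (8), the drift is $-n\beta\phi_n$ plus an error bounded by

$$C\alpha\sum_{1\le l<n}|\phi_l|+O_*(\alpha^3).$$

By (9), the change in $\phi_n$ at a reset obeys the same bound. At time zero $F_{\rm before}=1$, so $\phi_n(0)=O_*(\alpha^3)$ for $n\ge1$.

**Step 5. Closing the system.** Put $e_n(t)=\mathbb E\phi_n(t)^2$. Step 3 gives $e_6\le C\alpha^6$ and $\phi_1=O_*(\alpha^{1/2})$. Splitting on $|\phi_1|\le\alpha^{1/4}$, and using high moments on the complement, gives

$$\mathbb E\phi_1^2\phi_n^2\le\sqrt\alpha\,e_n+C\alpha^6.$$

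Apply Itô's formula to $\phi_n^2$. The events contribute $\mathbb E[\Gamma_n^2/\hat\lambda]$, and resets occur at rate $r$. Young's inequality then yields, for $1\le n\le5$,

$$\dot e_n\le-\beta e_n+C_1e_{n+1}+C\sqrt\alpha\sum_{l=1}^5e_l+C\alpha^6.$$

Let $\omega=\max(1,4C_1/\beta)$ and $E=\sum_{n=1}^5\omega^ne_n$. For small $\alpha$,

$$\dot E\le-\tfrac\beta2E+C\alpha^6,\qquad E(0)\le C\alpha^6.$$

Hence $\mathbb E(\hat\lambda-H)^2\le C\alpha^6$ at all times.

The gate $W$ has the same initial law and reset rate in both models, and $H\ge\nu$. So (3) bounds the divergence between the two laws of $(W,N)$ by $C\alpha^6T$. Discarding $W$ cannot increase it. □

### A.5 Theorem 1

Appendix A.1 proves all the upper bounds. It remains to prove the three lower bounds.

Comparing (1) with Poisson streams of rates $\nu_i$ gives $\mathrm{KL}\le C\alpha^2T$ by (3), even when $Z$ is observed. Thus $T^*$ and $T^*_{\rm obs}$ are $\Omega(\alpha^{-2})$.

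For balanced networks, Lemmas 2(i) and 3 give a Cox law within total variation $C\alpha^2\sqrt T$ of $P_\alpha$. Thus $T^*=\Omega(\alpha^{-4})$.

For exchangeable networks, the pooled stream of $S$ is a one-actor process with baseline $\nu_S$ and gate $a+Z$. The full process is obtained by labelling its events independently with probabilities $\nu_i/\nu_S$ and adding independent Poisson streams outside $S$. These operations preserve the Cox property and do not increase total variation. If $\gamma<2\beta$, Lemmas 2(ii) and 4 therefore give a Cox law within total variation $C\alpha^3\sqrt T$ of $P_\alpha$. Thus $T^*=\Omega(\alpha^{-6})$.

All three null laws have intensities in the stated range. □

### A.6 Lemma 5, Theorem 2 and Corollary 1

**Step 1. Lemma 5.** Write $\mathrm{Ga}(k,x)$ for the gamma law with shape $k$ and scale $x$. For $\rho\in(0,1]$ and $x,x'>0$, the function $((1+x'z)^\rho-1)/x$ is the Laplace exponent of a subordinator. Evaluated at an independent $\mathrm{Ga}(k,x)$ time, that subordinator has law $\mathrm{Ga}(\rho k,x')$, for every $k$.

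Take a grid $t_n=nh$, and set $\theta_n=\theta(t_n)+h$ and $b_n=b(t_n)$. Start with $L_0\sim\mathrm{Ga}(b_0/\theta_0,\theta_0)$. To obtain $L_{n+1}$, run a fresh subordinator for time $L_n$, with

$$x=\frac{\theta_n}{1+h\theta_n},\qquad x'=\theta_{n+1},\qquad \rho=\frac{e^{-\beta h}\theta_n}{\theta_{n+1}},$$

and add an independent $\mathrm{Ga}\big((b_{n+1}-e^{-\beta h}b_n)/\theta_{n+1},\theta_{n+1}\big)$ variable. The hypotheses ensure that $\rho\le1$ and that this shape is nonnegative.

Consider the Cox process with intensity $L_n$ on $[t_n,t_{n+1})$. By conjugacy and induction, the posterior of $L_n$ at time $t_n$ is $\mathrm{Ga}(H_n/\theta_n,\theta_n)$, where $H_0=b_0$ and

$$H_{n+1}-b_{n+1}=e^{-\beta h}\big(H_n-b_n+\theta_nN[t_n,t_{n+1})\big).$$

The observed intensity within the bin is

$$\frac{H_n+\theta_nN[t_n,t)}{1+\theta_n(t-t_n)}.$$

It is bounded away from zero and is at most $C(1+N[0,T])$. As $h\to0$, it converges almost everywhere to the target intensity, because $\theta$ and $b$ have at most countably many discontinuities. Dominated convergence in (3) proves the lemma.

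**Step 2. Smoothing the endings.** The order of $T^*_{\rm obs}$ follows from Appendices A.1 and A.5. For the explicit bound, reduce to one actor with baseline $\nu=\nu_S$, gate $G=a+Z$ and intensity $\lambda$. Condition on a path of $Z$ with $n$ downward switches, and put

$$D_t=\sup_{s\le t}e^{-\beta(t-s)}G_s-G_t.$$

This vanishes until the first downward switch. Afterwards $0\le D_t\le e^{-\beta(t-t')}$, where $t'$ is the latest such switch. Hence $\int_0^TD^2\le n/(2\beta)$.

Since $\alpha G\le1/3$, we have $\mu(t):=\mathbb E[\lambda_t\mid Z]\le3\nu/2$. Define

$$\theta=\alpha\beta(G+D),\qquad b(t)=\nu-\alpha\int_0^t\kappa(t-s)D_s\mu(s)\,ds.$$

Then $b\ge\nu/2$, $\dot b+\beta b=\beta(\nu-\alpha D\mu)>0$, and $e^{\beta t}\theta(t)$ is nondecreasing. So Lemma 5 applies. Its intensity $\lambda'$ satisfies $\lambda'\ge\nu/2$ and

$$\lambda'_t-\lambda_t=\alpha\int_0^{t-}\kappa(t-s)D_s\,(dN_s-\mu(s)\,ds).$$

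**Step 3. The cost per ending.** The operator $\mathcal Kf(s)=\alpha G_s\int_s^T\kappa(t-s)f(t)\,dt$ has norm at most $1/3$ on both $L^2$ and $L^\infty$. For bounded deterministic $f$, the Hawkes equation gives

$$\int f\,(dN-\mu\,dt)=\int(I-\mathcal K)^{-1}f\;(dN-\lambda\,dt).$$

By the martingale isometry, the second moment is at most $\frac{27}8\nu\|f\|_2^2$. Using $\int\kappa^2=\beta/2$ in (3), we obtain

$$\mathrm{KL}\le\frac2\nu\cdot\alpha^2\cdot\frac{27\nu}8\cdot\frac\beta2\cdot\frac n{2\beta}\le2\alpha^2n.$$

The conditional total variation is thus at most $\alpha\sqrt n$. Now average over $Z$, use $\mathbb En=\pi\eta_{\rm off}T$ and Jensen's inequality, and let the mesh in Lemma 5 tend to zero. This proves Theorem 2.

**Step 4. Corollary 1.** For the upper bounds, run the corresponding test on the first group. For the lower bounds, give the other group the imitating Cox law $Q$ and use

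$$\mathrm{TV}(P\otimes Q,\,Q\otimes P)\le2\,\mathrm{TV}(P,Q).$$

When $Z$ is hidden, take $Q$ independent of $Z$. When $Z$ is observed, apply the inequality conditionally on $Z$ and average. □
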